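\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\H}{\mathbb{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Unitary Lifts and the Sharp Loss from Scalar to Matrix $L^p$ Poincar\'e}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garg, Kathuria and Srivastava showed that the Poincar\'e constant of a reversible Markov chain is the same for matrix-valued functions as for scalar ones. We show that isoperimetric information does not transfer in this way. Every finite reversible chain with an absolute spectral gap has a sequence of lifts whose sets obey Borell's Gaussian noise stability bound up to a vanishing error, but whose matrix-valued functions reproduce every scalar function of the original chain. With these lifts and one explicit example, we determine up to universal constants the worst loss in passing from a scalar $L^p$ Poincar\'e inequality for one-step increments to its Schatten $p$-norm version. For $1\le p\le 2$ and $d\times d$ matrices the loss is $d^{1/p-1/2}$, and a constant $K$ can grow to order $K^{2/p}$. In particular, a Cheeger constant $h$ can drop to order $h^2$. For $2\le p<\infty$ and unrestricted $d$, the loss is of order $p$.
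\end{abstract}

\section{Introduction}
Spectral gaps and isoperimetric constants are the two classical ways of certifying that a Markov chain has no bottleneck, and they belong to one family of inequalities. By a \emph{chain} we mean one stationary step of a reversible Markov chain, that is, an exchangeable pair $(X,Y)$ with marginal $\mu$ on a space $\Omega$. We also denote it by its operator $Pf(x)=\E[f(Y)\mid X=x]$. For $1\le p<\infty$, its $L^p$ Poincar\'e inequality reads
\begin{equation}\label{eqn:lp}
\big(\E\|f(X)-\E_\mu f\|_p^p\big)^{1/p}\le K\,\big(\E\|f(X)-f(Y)\|_p^p\big)^{1/p}.
\end{equation}
Here $f$ takes values in the space $\H_d$ of $d\times d$ Hermitian matrices, and $\|\cdot\|_p$ is the Schatten norm. Let $K_{p,d}=K_{p,d}(P)$ be the best constant over $f\in L^p(\mu;\H_d)$. Then $K_{2,1}=(2\lambda)^{-1/2}$, where $\lambda$ is the spectral gap, and $K_{1,1}=1/h$, where
$$h=\inf_A \frac{\P(X\in A,\,Y\notin A)}{\mu(A)(1-\mu(A))}$$
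is the Cheeger constant.

Matrix versions of such inequalities are of interest because they yield matrix concentration \cite{ABY,HT}. Garg, Kathuria and Srivastava \cite{GKS} proved that the quadratic inequality passes from scalars to matrices at no cost, even in the L\"owner order (see also van Handel's observation in \cite[Proposition 2.4]{HT}). In particular $K_{2,d}=K_{2,1}$. Later work \cite{JW,GJXZ} derived noncommutative $L^p$ inequalities from the gap, with constants of optimal order $p$. That order is already forced by scalar functions, so its optimality leaves a question open. If the scalar functions on a chain behave much better than its gap guarantees, must its matrix-valued functions do so too?

In this note we show that the answer is no, even when the sets of the chain expand almost as well as those of Gaussian space. Let $\rho(P)$ be the norm of $P$ on mean zero functions in $L^2(\mu)$. Let $\Gamma_\rho(a,b)$ be the probability that two standard normal variables with correlation $\rho$ lie in the upper half-lines of Gaussian measure $a$ and $b$ respectively. Borell \cite{Bor} proved that $\P(X\in A,Y\in B)\le\Gamma_\rho(\mu(A),\mu(B))$ when $X,Y$ are standard Gaussian vectors with correlation $\rho\ge0$. This is far stronger than $\rho(P)\le\rho$. For example, it gives balanced sets a boundary of order $\sqrt{1-\rho}$, rather than $1-\rho$.

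To state our theorem, we define the \emph{unitary lift} $\hat P_N$ of a chain $P$ on a finite set $\Omega$. Its states are the families $\Pi=(\Pi_a)_{a\in\Omega}$ of orthogonal projections on $\C^N$ that sum to $I$. For a unitary matrix $U$ with columns $u_1,\dots,u_N$ and a labelling $x\in\Omega^N$, put
$$\Pi(U,x)_a:=\sum_{i:\,x_i=a}u_iu_i^*.$$
Take $U$ Haar distributed and, independently, i.i.d.\ copies $(X_i,Y_i)$ of $(X,Y)$. The lift is the pair
$$\hat X:=\Pi\big(U,(X_i)_{i\le N}\big),\qquad \hat Y:=\Pi\big(U,(Y_i)_{i\le N}\big),$$
and we write $\hat\mu$ for its marginal. A function $f:\Omega\to\R$ gives the $\H_N$-valued function $\hat f(\Pi):=\sum_a f(a)\Pi_a$.

\begin{theorem}\label{thm:lift}
Let $P$ be a chain on a finite set with $\rho:=\rho(P)<1$.
\begin{enumerate}
\item[(i)] For every $N$ and $f:\Omega\to\R$, the matrices $\hat f(\hat X)$ and $\hat f(\hat Y)$ commute, and for every $\psi:\R^2\to\R$,
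$$\E\,\psi\big(\hat f(\hat X),\hat f(\hat Y)\big)=\E\,\psi\big(f(X),f(Y)\big)\cdot I.$$
In particular, $K_{p,N}(\hat P_N)\ge K_{p,1}(P)$ for all $p$.
\item[(ii)] As $N\to\infty$ we have $\rho(\hat P_N)\to\rho$. Moreover, there are $\eps_N\to0$, depending on $P$, such that all measurable sets $A,B$, with $\hat\mu(A)=a$ and $\hat\mu(B)=b$, satisfy
\begin{equation}\label{eqn:borell}
\P(\hat X\in A,\ \hat Y\in B)\le\Gamma_\rho(a,b)+\eps_N(a+b).
\end{equation}
\end{enumerate}
\end{theorem}

Thus the lift hides the bottlenecks of $P$ from scalar functions, while matrices still see all of them. Suppose that an inequality between expectations as in (i) holds, in all matrix dimensions, for every chain obeying \eqref{eqn:borell} with a given $\rho<1$ and a fixed positive error. Then its scalar case already holds for every finite chain with $\rho(P)\le\rho$. For the inequalities \eqref{eqn:lp}, we can say how much of the theorem of \cite{GKS} survives at every exponent.

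\begin{theorem}\label{thm:lp}
There are universal constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $1\le p\le2$. Every chain satisfies
$$K_{p,d}\le\min\big\{d^{1/p-1/2}K_{p,1},\ CK_{p,1}^{2/p}\big\}.$$
For every $d\ge2$ there is a finite chain with $K_{p,1}\le C\sqrt d$ and $K_{p,d}\ge c\,d^{1/p}$. This chain attains both bounds up to universal constants.
\item[(b)] Let $2\le p<\infty$. Every chain satisfies $K_{p,d}\le4pK_{p,1}$. For every $q_0<\infty$ there are a dimension $d$ and a finite chain with
$$K_{q,1}\le16\quad\text{for all }1\le q\le q_0,\qquad\text{and}\qquad K_{p,d}\ge p/13.$$
\end{enumerate}
\end{theorem}

At $p=1$, one can bound the trace norm Cheeger constant $1/K_{1,d}$ by a detour: pass from $h$ to the gap by Cheeger's inequality, apply the matrix Poincar\'e inequality, and return to the trace norm by a matrix square root. This gives $1/K_{1,d}\ge ch^2$, and part (a) shows that no dimension-free argument can do better. Part (b) has a geometric form (Corollary \ref{cor:avg}): the Schatten $p$-norm requires average distortion of order at least $p$ in every space $L^q$ with $1\le q<\infty$, including $q=p$.

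The new content of Theorem \ref{thm:lp} is in the examples. The upper bounds are known in substance from the theory of nonlinear spectral gaps and Mazur maps \cite{Mat,Nao,Ric,ANNRW,KNT}, and we include short proofs for completeness. The factor $\sqrt d$ at $p=1$ agrees with the classical linear distortion of the trace class in $L^1$ \cite{Pis}. The point of our example is that it reaches this factor with $h$ as large as $d^{-1/2}$. We give no rate for $\eps_N$, and hence no bound on $d$ in (b). Also, \eqref{eqn:borell} is too weak on very small sets to give a log-Sobolev inequality, so we do not decide whether that inequality passes to matrices.

The proof of Theorem \ref{thm:lift} conditions on $U$, which turns the lift into the product chain $P^{\otimes N}$. By a theorem of Mossel \cite{Mos}, only functions with an influential coordinate can substantially violate Borell's bound there. Removing such functions by a symmetry is an idea familiar from integrality gap constructions \cite{KV}. Here the symmetry is the choice of a basis in each subspace, and we exploit it by decomposing functions on the unitary group into levels, in the spirit of \cite{EKLM}. We first treat the example for $p\le2$ in Section \ref{sec:rankone}, since it is elementary and independent of the lift. Sections \ref{sec:lift} and \ref{sec:lp} prove the two theorems.

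\section{A Rank One Example}\label{sec:rankone}

We will twice use the Gaussian rotation argument of Maurey and Pisier, in the discrete form found in \cite{KKO}. Let $G,H$ be independent standard Gaussian vectors, and let $G_\theta=G\cos\theta+H\sin\theta$. If $\theta=\pi/(2m)$, then each pair $(G_{j\theta},G_{(j+1)\theta})$ has the law of $(G,G_\theta)$. The triangle inequality therefore gives, for real $f$ and $p\ge1$,
\begin{equation}\label{eqn:rot}
\E|f(G)-f(H)|^p\le m^p\,\E|f(G)-f(G_{\pi/(2m)})|^p.
\end{equation}

Now let $G,H$ be independent $n\times n$ matrices of i.i.d.\ standard complex Gaussians, and let $v$ be an independent uniform unit vector in $\C^n$. Resample $G$ in the direction $v$:
$$G':=G(I-vv^*)+Hvv^*.$$

\begin{proposition}\label{prop:rankone}
For $1\le p\le2$, the chain $(G,G')$ has $K_{p,1}\le12\sqrt n$ and $K_{p,2n}\ge n^{1/p}/2$.
\end{proposition}
\begin{proof}
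The increment $G-G'$ has rank one, so $\E\|G-G'\|_p^p=\E|(G-H)v|^p\le(2n)^{p/2}$. A uniformly chosen singular value $s$ of $G$ has $\E s^2=n$ and $\E s^4=2n^2$. H\"older's inequality gives $\E s\ge\sqrt{n/2}$, and so $\E\|G\|_p^p\ge n(n/2)^{p/2}$. Testing \eqref{eqn:lp} on $f(G)=\left(\begin{smallmatrix}0&G\\G^*&0\end{smallmatrix}\right)$ yields the matrix bound.

For the scalar bound we compare quadratic forms. The complex Hermite polynomials of bidegree $(a,b)$ form a subspace of $V^{\otimes a}\otimes\overline V^{\otimes b}$, where $V=\C^n\otimes\C^n$. On this subspace $P$ acts as $\E_v\big[S_v^{\otimes a}\otimes\overline{S_v}^{\otimes b}\big]$, where $S_v=I\otimes(I-vv^*)$. Let $k=a+b\ge1$ and $j=\lceil\min(k,n)/2\rceil$, so that $j\le\max(a,b)$. We bound this tensor product of projections from above by keeping $j$ factors of the same kind and replacing the others by the identity.

Let $Q_i$ denote $vv^*$ acting on the $i$th factor of $(\C^n)^{\otimes j}$. These projections commute, $\E Q_i=I/n$, and $\E Q_iQ_{i'}=(I+\mathrm{swap}_{ii'})/(n(n+1))$ for $i\ne i'$. By Bonferroni's inequality,
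$$\E\prod_{i\le j}(I-Q_i)\preceq I-\sum_i\E Q_i+\sum_{i<i'}\E Q_iQ_{i'}\preceq\Big(1-\frac jn+\frac{j(j-1)}{n(n+1)}\Big)I\preceq\Big(1-\frac j{2n}\Big)I.$$
Thus $I-P\succeq\frac14\min(k/n,1)\,I$ on Hermite polynomials of degree $k$.

Take $m=\lceil2\sqrt n\rceil$ and $\theta=\pi/(2m)$, so that $1-\cos\theta\le1/n$. The chain $(G,G_\theta)$ acts on degree $k$ as $\cos^k\theta$, and $1-\cos^k\theta\le\min(k/n,1)$. Hence
$$\E|g(G)-g(G_\theta)|^2\le4\,\E|g(G)-g(G')|^2$$
for all complex $g\in L^2$. For $p<2$, apply this to $g=e^{itf}$ and integrate against $t^{-1-p}dt$ over $(0,\infty)$. The integral of $|e^{itx}-e^{ity}|^2$ is a constant multiple of $|x-y|^p$, so the same comparison holds for $p$th powers of the increments of any real $f$. By Jensen's inequality and \eqref{eqn:rot}, $K_{p,1}\le4^{1/p}m\le12\sqrt n$.
\end{proof}

\section{Proof of Theorem \ref{thm:lift}}\label{sec:lift}

For part (i), note that $\hat f(\hat X)$ and $\hat f(\hat Y)$ are diagonal in the basis $(u_i)$, with entries $f(X_i)$ and $f(Y_i)$. Averaging over the labels for fixed $U$ gives the identity. In particular $\E\hat f=(\E f)I$, and the two sides of \eqref{eqn:lp} have the same ratio for $\hat f$ as for $f$. The rest of this section proves (ii). We may assume that $\mu$ has full support.

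We need some representation theory of the unitary group $\UU(N)$, for which see \cite{GW}. Only irreducible representations that are trivial on scalar matrices will occur. Their highest weights $\nu_1\ge\dots\ge\nu_N$ sum to zero, and we call $\ell=\frac12\sum_i|\nu_i|$ the \emph{level}. Level zero is the trivial representation, and every irreducible representation of level at most $r$ occurs in $\mathrm{End}((\C^N)^{\otimes r})$. Since $\sum_j|\nu_i-\nu_j|\ge N|\nu_i|$ and $|\nu_i-\nu_j|\le|\nu_i|+|\nu_j|$,
\begin{equation}\label{eqn:level}
N\ell\le\sum_{i<j}(\nu_i-\nu_j)\le2N\ell.
\end{equation}

For $g\in L^2(\UU(N))$ invariant under scalars, write $g=g_{\le r}+g_{>r}$ for its Peter--Weyl decomposition by level. This decomposition commutes with translations. There is a constant $C_r$, independent of $N$, such that
\begin{equation}\label{eqn:hyper}
\|g_{\le r}\|_{L^4}\le C_r\|g_{\le r}\|_{L^2}.
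\end{equation}
Indeed, $SU(N)$ has Ricci curvature $N/2$ in the Hilbert--Schmidt metric \cite[Appendix F]{AGZ}. By the Bakry--\'Emery criterion \cite[Chapter 5]{BGL}, its heat semigroup at time $(\log3)/N$ is a contraction from $L^2$ to $L^4$. On levels at most $r$, the Laplace eigenvalues $\sum_i\nu_i^2+\sum_{i<j}(\nu_i-\nu_j)$ are at most $2r^2+2Nr$, which gives \eqref{eqn:hyper}. By Minkowski's inequality, \eqref{eqn:hyper} also holds for functions with values in a Hilbert space.

For $x\in\Omega^N$ let $E_a(x)=\mathrm{span}\{e_i:x_i=a\}$, and let $\UU_x$ be the group of unitaries that preserve every $E_a(x)$. Then $\Pi(Uk,x)=\Pi(U,x)$ for $k\in\UU_x$. Let $\beta_r(x,y)$ be the supremum of $|\langle v,w\rangle|$ over unit vectors $v,w$ in a common irreducible representation of level greater than $r$, with $v$ fixed by $\UU_x$ and $w$ fixed by $\UU_y$. The bound $|\langle v,w\rangle|\le\beta_r(x,y)\|v\|\|w\|$ for such fixed vectors extends to direct sums of these representations.

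In the next two lemmas, $x,y\in\Omega^N$ depend on $N$, and the empirical law of the pairs $(x_i,y_i)$ converges to a law $\omega$ on $\Omega^2$.

\begin{lemma}\label{lem:high}
If $\omega(a,b)>\kappa>0$ for all $a,b$, then $\limsup_N\beta_r(x,y)^2\le2/(\kappa r)$ for every $r\ge1$.
\end{lemma}
\begin{proof}
Let $v,w$ be as in the definition, in a representation $R$ with highest weight $\nu$. Let $W\subset\C^N$ be any subspace of dimension $\lfloor\kappa N\rfloor$. Write $\UU(W)$ for the unitaries that fix $W^\perp$ pointwise, and $Q_W$ for the orthogonal projection onto the vectors fixed by $R(\UU(W))$.

Fix $b\in\Omega$. For large $N$, each $E_a(x)\cap E_b(y)$ has dimension at least $\dim W$. Inside each $E_a(x)$ we can therefore rotate the projection of $W$ into $E_b(y)$. This gives $k\in\UU_x$ with $kW\subset E_b(y)$, and hence $\UU(kW)\subset\UU_y$. Since $R(k)v=v$,
$$|\langle v,w\rangle|^2\le\|Q_{kW}v\|^2=\|Q_Wv\|^2=\langle v,Q_Wv\rangle.$$
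Average over a uniformly random $W$, and let $Z$ be Haar distributed in $\UU(W)$. The law of $Z$ is invariant under conjugation, so $\E Q_W=\E R(Z)$ is a scalar by Schur's lemma. We may thus replace $v$ by a unit highest weight vector $v_0$.

Up to a determinant twist, $v_0$ is a tensor product of vectors $e_1\wedge\dots\wedge e_j$, with the $j$th one repeated $\nu_j-\nu_{j+1}$ times. Let $Z_{[j]}$ be the leading $j\times j$ block of $Z$. Hadamard's inequality gives $|\det Z_{[j]}|^2\le\prod_{s\le j}\big(1-\sum_{t>j}|Z_{ts}|^2\big)$, and so
$$|\langle v_0,R(Z)v_0\rangle|=\prod_{j<N}|\det Z_{[j]}|^{\nu_j-\nu_{j+1}}\le\exp\Big(-\frac12\sum_{s<t}(\nu_s-\nu_t)|Z_{ts}|^2\Big).$$
All off-diagonal entries of $Z$ have the same law. By convexity of the exponential and \eqref{eqn:level},
\begin{equation}\label{eqn:entry}
\beta_r(x,y)^2\le\E\exp\big(-rN|Z_{21}|^2/2\big).
\end{equation}

Let $z$ be the projection of $e_1$ onto $W$. Then $Z_{11}=1-|z|^2+\langle z,Zz\rangle$, which tends to $1-\kappa$ in probability. Given $Z_{11}$, the rest of the first column is uniform on the sphere of radius $(1-|Z_{11}|^2)^{1/2}$ in $\C^{N-1}$. So $N|Z_{21}|^2$ converges in law to an exponential variable of mean $\kappa(2-\kappa)\ge\kappa$. The right side of \eqref{eqn:entry} therefore has a limit of at most $(1+\kappa r/2)^{-1}$.
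\end{proof}

\begin{lemma}\label{lem:low}
If $\omega=\mu\otimes\mu$, then $\beta_0(x,y)\to0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:high}, it suffices to treat the levels $1,\dots,r$ for each fixed $r$. Work in $\mathrm{End}((\C^N)^{\otimes r})$ with the inner product $N^{-r}\tr(A^*B)$. For $g:\Omega^r\to\C$, let $D_x(g)$ be the diagonal operator with entry $g(x_{i_1},\dots,x_{i_r})$ at $e_{i_1}\otimes\dots\otimes e_{i_r}$. By Schur--Weyl duality for the factors of $\UU_x$, the vectors fixed by $\UU_x$ form the range of the map
$$J_x:\ \bigoplus_{\sigma\in S_r}L^2(\mu^{\otimes r})\to\mathrm{End}((\C^N)^{\otimes r}),\qquad (g_\sigma)\mapsto\sum_\sigma\sigma D_x(g_\sigma),$$
where $\sigma$ permutes the tensor factors. The domain is finite dimensional and does not depend on $N$.

If $\sigma\ne\sigma'$, then $\sigma^{-1}\sigma'$ has at most $N^{r-1}$ nonzero diagonal entries, so $\langle\sigma D_x(g),\sigma'D_y(g')\rangle\to0$. If $\sigma=\sigma'$, this inner product tends to $\overline{\E g}\,\E g'$. Hence $J_x^*J_y$ tends to the projection $J$ onto tuples of constant functions. The same computation gives $J_x^*J_x\to I$ and $J_y^*J_y\to I$.

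Now let $v=J_xg$ and $w=J_yg'$ be unit vectors in a nontrivial irreducible subrepresentation. Then $\|g\|,\|g'\|\to1$. The range of $J_xJ$ is fixed by all of $\UU(N)$, so it is orthogonal to $v$. This says that $JJ_x^*J_xg=0$, whence $Jg\to0$. Consequently $\langle v,w\rangle=\langle Jg,g'\rangle+o(1)\to0$, uniformly in $v$ and $w$.
\end{proof}

On $L^2(\mu^{\otimes N})$, let $T_s$ be the noise operator that keeps each coordinate with probability $s$ and resamples it otherwise. Let $L_ig=g-\E_{x_i}g$ and $\Inf_i(g)=\|L_ig\|^2$. On the degree $k$ part of the Efron--Stein decomposition, $T_s$ acts as $s^k$ and $\sum_iL_i$ acts as $k$. The operator $P^{\otimes N}$ preserves this part and has norm at most $\rho^k$ on it.

For real $\phi\in L^2(\hat\mu)$, put $F(U,x)=\phi(\Pi(U,x))$. Write $F_U=F(U,\cdot)$, $F^x=F(\cdot,x)$ and $m_\phi(U)=\E_xF(U,x)$.

\begin{proposition}\label{prop:inf}
There are $\delta_N\to0$ such that $\var(m_\phi)\le\delta_N\E\phi^2$ for all $\phi$. Moreover, for every $\eta\in(0,1)$,
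$$\sup_{0\le\phi\le1}\ \E_U\max_i\Inf_i(T_{1-\eta}F_U)\to0.$$
\end{proposition}
\begin{proof}
The function $F^x$ is fixed by $\UU_x$ acting on the right, and so is each of its levels. For independent $x,y\sim\mu^{\otimes N}$, Cauchy--Schwarz gives
$$\var(m_\phi)=\E\langle F^x_{>0},F^y_{>0}\rangle\le\E\big[\beta_0(x,y)\|F^x\|\|F^y\|\big]\le\big(\E\beta_0(x,y)^2\big)^{1/2}\,\E\phi^2.$$
The coefficient tends to zero by Lemma \ref{lem:low}, the law of large numbers and bounded convergence.

Now let $0\le\phi\le1$ and $T=T_{1-\eta}$, and split $F=F_{\le r}+F_{>r}$ in the variable $U$. Let $(x,y)$ be a step of the chain $T^2$. Its coordinate pairs are i.i.d., and each pair of labels has probability greater than $\kappa:=\frac\eta2\min_a\mu(a)^2$. Since $\|F^x_{>r}\|\le1$, Lemma \ref{lem:high} gives
\begin{equation}\label{eqn:tail}
\E_U\|TF_{>r}(U,\cdot)\|^2=\E\langle F^x_{>r},F^y_{>r}\rangle\le\E\beta_r(x,y)\le\sqrt{2/(\kappa r)}+o(1).
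\end{equation}

Next let $I_i(U)=\|L_iTF_{\le r}(U,\cdot)\|^2$. As $k(1-\eta)^{2k}\le1/\eta$ for all $k$, we have $\sum_i\E I_i\le1/\eta$. The function $F$ is invariant under permuting the columns of $U$ and the labels together, and hence so is $F_{\le r}$. It follows that $\E I_i\le1/(\eta N)$ for each $i$. The Hilbert space valued function $U\mapsto L_iTF_{\le r}(U,\cdot)$ has level at most $r$, so \eqref{eqn:hyper} gives
\begin{equation}\label{eqn:head}
\E\max_iI_i^2\le\sum_i\E I_i^2\le C_r^4\sum_i(\E I_i)^2\le\frac{C_r^4}{\eta^2N}.
\end{equation}
Finally, $\Inf_i(TF_U)\le2I_i(U)+2\|TF_{>r}(U,\cdot)\|^2$. Apply \eqref{eqn:tail} and \eqref{eqn:head}, let $N\to\infty$, and then let $r\to\infty$.
\end{proof}

We finish with two known facts about finite product spaces.
\begin{itemize}
\item \emph{Mossel's theorem} \cite[Theorem 1.14]{Mos}. Let $Q$ be a finite chain with positive transition probabilities and $\rho(Q)\le\rho<1$. For every $\eps>0$ there is $\tau>0$, independent of $N$, with the following property. If $g,g':\Omega^N\to[0,1]$ have all influences at most $\tau$, then $\langle g,Q^{\otimes N}g'\rangle\le\Gamma_\rho(\E g,\E g')+\eps$.
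\item \emph{Hypercontractivity} \cite[Chapter 10]{OD}. For $\rho<1$ there is $\gamma\in(0,1)$, depending only on $\rho$ and $\mu$, such that $\langle g,T_\rho g\rangle\le(\E g)^{1+\gamma}$ for all $g:\Omega^N\to\{0,1\}$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:lift}(ii)]
If $\E\phi=0$, then
$$|\E\phi(\hat X)\phi(\hat Y)|=|\E_U\langle F_U,P^{\otimes N}F_U\rangle|\le\E m_\phi^2+\rho\,\E\phi^2\le(\delta_N+\rho)\E\phi^2.$$
Conversely, if $f$ is a mean zero eigenfunction of $P$ with eigenvalue $\pm\rho$, then $\phi=\tr\hat f$ has correlation $\pm\rho$ across a step. Hence $\rho(\hat P_N)\to\rho$.

Let $F,F'$ correspond to the indicators of $A,B$, so that $\P(\hat X\in A,\hat Y\in B)=\E_U\langle F_U,P^{\otimes N}F'_U\rangle$. Fix $\eta\in(0,1)$, and put $T=T_{1-\eta}$ and $Q=(1-\eta)P+\eta\E_\mu$. Then
$$\|P^{\otimes N}-TQ^{\otimes N}T\|\le\max_k\rho^k\big(1-(1-\eta)^{3k}\big)\le\frac{3\eta}{1-\rho}.$$
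By Proposition \ref{prop:inf}, Mossel's theorem with $\eps=\eta$ applies to $TF_U$ and $TF'_U$ outside a set of $U$ of probability $o(1)$. By the same proposition, the means of these functions are within $o(1)$ of $a$ and $b$ in $L^2$. Both errors are uniform in $A,B$, and $\Gamma_\rho$ is $1$-Lipschitz in each argument. Letting $N\to\infty$ and then $\eta\to0$, we obtain positive numbers $e_N\to0$ such that, for all $A,B$,
$$\P(\hat X\in A,\hat Y\in B)\le\Gamma_\rho(a,b)+e_N.$$
If $a+b\ge\sqrt{e_N}$, this is \eqref{eqn:borell} with error $\sqrt{e_N}$.

Otherwise let $\phi$ be the indicator of $A\cup B$, and let $s=\E\phi\le a+b$. Use $P^{\otimes N}\preceq T_\rho$, hypercontractivity, H\"older's inequality and Proposition \ref{prop:inf}, in that order:
$$\P(\hat X\in A,\hat Y\in B)\le\E\phi(\hat X)\phi(\hat Y)\le\E m_\phi^{1+\gamma}\le s^{1-\gamma}(\E m_\phi^2)^\gamma\le s(s+\delta_N)^\gamma.$$
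So \eqref{eqn:borell} holds in both cases with $\eps_N=\sqrt{e_N}+(\sqrt{e_N}+\delta_N)^\gamma$.
\end{proof}

\section{Proof of Theorem \ref{thm:lp}}\label{sec:lp}

We first show that \eqref{eqn:borell} controls the scalar constants. Write $\Delta f=f(X)-f(Y)$.

\begin{lemma}\label{lem:scalar}
For $0\le\rho<1$ and $q_0<\infty$ there is $\eps>0$ such that every chain satisfying \eqref{eqn:borell} with error at most $\eps$ has $K_{q,1}\le5/\sqrt{1-\rho}$ for all $1\le q\le q_0$.
\end{lemma}
\begin{proof}
Let $m=\lceil\pi/(2\arccos\rho)\rceil\le2.2/\sqrt{1-\rho}$ and $\theta=\pi/(2m)$. Since $\Gamma_\rho$ increases with $\rho$, we may replace $\rho$ by $\cos\theta$ in \eqref{eqn:borell}. Consider first a function $f\ge0$ in $L^q$ with $\mu(f=0)\ge1/2$, and put $b_u=\mu(f>u)$.

For $v>0$, let $w_v$ be the measure on $[0,v]$ with $w_v([t,v])=q(v-t)^{q-1}$. When $q=1$ this is a unit mass at $v$. By exchangeability,
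\begin{equation}\label{eqn:layer}
\E|\Delta f|^q=2\int_0^\infty\!\!\int\P\big(f(X)>v,\ f(Y)\le u\big)\,w_v(du)\,dv.
\end{equation}
Let $f^*$ be a nondecreasing function of a standard normal variable $G$ such that $f^*(G)$ has the law of $f$. For $f^*$ and the chain $(G,G_\theta)$, the probability in \eqref{eqn:layer} equals $b_v-\Gamma_{\cos\theta}(b_v,b_u)$. By \eqref{eqn:borell}, the probability for $f$ falls short of this by at most $\min\{b_v,2\eps b_u\}$.

Fix $\delta\in(0,1)$. Use the first bound when $u<\delta v$ and the second when $u\ge\delta v$. Since $\int_0^\infty qv^{q-1}b_{\delta v}\,dv=\delta^{-q}\E f^q$, we get
$$\E|\Delta f|^q\ge\E|f^*(G)-f^*(G_\theta)|^q-2\big(1-(1-\delta)^{q-1}+2\eps\delta^{-q}\big)\E f^q.$$
Because $f^*$ vanishes with probability at least $1/2$, we have $\E|f^*(G)-f^*(H)|^q\ge\E f^q$. So the first term on the right is at least $m^{-q}\E f^q$, by \eqref{eqn:rot}. Choosing $\delta$ and then $\eps$ small gives $\E f^q\le(1.1m)^q\E|\Delta f|^q$ for all $q\le q_0$.

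For general $f$, subtract a median and apply this to $f_+$ and $f_-$. Since $|\Delta f_+|^q+|\Delta f_-|^q\le|\Delta f|^q$ and $\|f-\E f\|_{L^q}\le2\|f\|_{L^q}$, we obtain $K_{q,1}\le2.2m\le5/\sqrt{1-\rho}$.
\end{proof}

\paragraph{The examples.}
It is enough to give examples on arbitrary state spaces. Indeed, a matrix test function can be approximated in $L^p$ by one that is constant on the cells of a finite partition. The cells containing $X$ and $Y$ then form a finite chain, whose scalar constants are no larger than the original ones. Thus the example in (a) is Proposition \ref{prop:rankone} with $n=\lfloor d/2\rfloor$.

For (b), let $L=\lceil p\rceil\le3p/2$. Let $P$ be the walk on $\{0,\dots,L\}$ that moves up with probability $1/10$ and down with probability $2/5$ when these moves are possible, and otherwise stays put. Its stationary law is $\mu(j)\propto4^{-j}$. Its nontrivial eigenvalues are $\frac12+\frac25\cos\frac{k\pi}{L+1}$ for $1\le k\le L$, so $\rho(P)\le9/10$. The function $f(j)=j$ has $|\Delta f|\le1$ and $\E f\le1/3$, and
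\begin{equation}\label{eqn:path}
\|f-\E f\|_{L^p}\ge\Big(L-\frac13\Big)\Big(\frac34\,4^{-L}\Big)^{1/p}\ge\frac p{12}.
\end{equation}
By Theorem \ref{thm:lift}(i), $K_{p,N}(\hat P_N)\ge p/12$. By Theorem \ref{thm:lift}(ii) and Lemma \ref{lem:scalar}, $K_{q,1}(\hat P_N)\le5\sqrt{10}<16$ for all $q\le q_0$ once $N$ is large. This gives the example in (b).

\paragraph{The upper bounds.}
A function with values in a Euclidean space satisfies \eqref{eqn:lp}, in the Euclidean norm, with constant $K_{p,1}$. To see this, take its inner product with a standard Gaussian vector and average. For $p\le2$ we have $\|A\|_2\le\|A\|_p\le d^{1/p-1/2}\|A\|_2$, which gives the first bound in (a).

The other bounds use the Mazur map $M(A)=\sgn(A)|A|^{p/2}$, a homeomorphism of $\H_d$ with $\|M(A)\|_2^2=\|A\|_p^p$. The estimates for $M$ below are instances of those of Ricard \cite{Ric}. If $A,B$ have eigenvalues $a_i,b_j$ and orthonormal eigenvectors $\xi_i,\zeta_j$, then every function $g$ satisfies
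\begin{equation}\label{eqn:hs}
\|g(A)-g(B)\|_2^2=\sum_{i,j}|g(a_i)-g(b_j)|^2|\langle\xi_i,\zeta_j\rangle|^2.
\end{equation}

We also use a centering argument, as in \cite{ANNRW,KNT}. Let $\Phi$ be a homeomorphism of $\H_d$ that is globally H\"older or Lipschitz, and let $f$ be integrable. The map $W\mapsto W-\E\Phi(\Phi^{-1}(W)-f)$ is continuous and bounded, so it has a fixed point by Brouwer's theorem. Hence $\E\Phi(A_0-f)=0$ for some $A_0\in\H_d$. Replacing the center $A_0$ by $\E f$ costs at most a factor $2$ in \eqref{eqn:lp}.

\emph{The case $p<2$.} Put $r_t(a)=t/(a+it)$. For real $a\ne b$ and $s=\max(|a|,|b|)$, we have $|r_t(a)-r_t(b)|^2\ge(a-b)^2/(4t^2)$ when $t\ge s$. Therefore
$$|M(a)-M(b)|^2\le4(a-b)^2s^{p-2}\le16(2-p)\int_0^\infty|r_t(a)-r_t(b)|^2t^{p-1}dt.$$
Let $s_j$ be the singular values of $A-B$. By the resolvent identity, those of $r_t(A)-r_t(B)$ are at most $\min(2,s_j/t)$. Using \eqref{eqn:hs} twice, we get
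$$\|M(A)-M(B)\|_2^2\le16(2-p)\sum_j\int_0^\infty\min(2,s_j/t)^2t^{p-1}dt\le64\|A-B\|_p^p.$$
Center with $\Phi=M$, and apply the matrix Poincar\'e inequality to $M(A_0-f)$. This gives $K_{p,d}\le128K_{2,1}^{2/p}$.

It remains to prove the Cheeger-type bound $K_{2,1}\le3K_{p,1}$, for which we follow \cite{Mat}. Shift a real $f\in L^2$ so that $g=\sgn(f)|f|^{2/p}$ has mean zero. Then $|\Delta g|\le2|\Delta f|\max(|f(X)|,|f(Y)|)^{2/p-1}$, and H\"older's inequality gives
$$\E f^2=\E|g|^p\le K_{p,1}^p\E|\Delta g|^p\le(2K_{p,1})^p(\E|\Delta f|^2)^{p/2}(2\E f^2)^{1-p/2}.$$
Rearranging proves the bound. Since $K_{2,d}=K_{2,1}$, part (a) is complete.

\emph{The case $p\ge2$.} If $\|A\|_p=\|B\|_p=1$, then \eqref{eqn:hs}, the mean value theorem and H\"older's inequality give
$$\|M(A)-M(B)\|_2^2\le\frac{p^2}4\tr\big[(A-B)^2(|A|^{p-2}+|B|^{p-2})\big]\le\frac{p^2}2\|A-B\|_p^2.$$
So the homeomorphism $\Phi(A)=\|A\|_pM(A/\|A\|_p)$, with $\Phi(0)=0$, is Lipschitz from $\|\cdot\|_p$ to $\|\cdot\|_2$ with constant $1+\sqrt2p\le2p$. It also satisfies $\|\Phi(A)\|_2=\|A\|_p$. Center with this $\Phi$, and apply the Euclidean form of \eqref{eqn:lp} to $\Phi(A_0-f)$. This gives $K_{p,d}\le4pK_{p,1}$ and completes the proof of Theorem \ref{thm:lp}. \qed

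\begin{corollary}\label{cor:avg}
Let $2\le p<\infty$ and $1\le q<\infty$. There are a dimension $d$ and bounded, nonconstant, i.i.d.\ random matrices $A,A'\in\H_d$ such that every $1$-Lipschitz map $\Psi:(\H_d,\|\cdot\|_p)\to L^q$ satisfies
$$\E\|\Psi(A)-\Psi(A')\|_{L^q}\le\frac Cp\,\E\|A-A'\|_p,$$
where $C$ is a universal constant.
\end{corollary}
\begin{proof}
Take $A=\hat f(\hat X)$ in the lifted walk above, with $q_0=q$ and $d=N$ large. Every step changes $A$ by at most $N^{1/p}$ in the Schatten $p$-norm. By Fubini's theorem the bound $K_{q,1}\le16$ applies to $L^q$-valued functions, so the left side is at most $32N^{1/p}$. On the other hand, \eqref{eqn:path} and the law of large numbers give $\E\|A-A'\|_p\ge\E\|A-\E A\|_p\ge N^{1/p}p/13$ for large $N$.
\end{proof}

\begin{thebibliography}{ANN{\textsuperscript{+}}18}

\bibitem[ABY20]{ABY}
Richard Aoun, Marwa Banna, and Pierre Youssef, \emph{Matrix Poincar\'e inequalities and concentration}, Advances in Mathematics \textbf{371} (2020).

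\bibitem[AGZ10]{AGZ}
Greg Anderson, Alice Guionnet, and Ofer Zeitouni, \emph{An introduction to random matrices}, Cambridge University Press, 2010.

\bibitem[ANN{\textsuperscript{+}}18]{ANNRW}
Alexandr Andoni, Assaf Naor, Aleksandar Nikolov, Ilya Razenshteyn, and Erik Waingarten, \emph{Data-dependent hashing via nonlinear spectral gaps}, Proceedings of the 50th ACM Symposium on Theory of Computing, 2018.

\bibitem[BGL14]{BGL}
Dominique Bakry, Ivan Gentil, and Michel Ledoux, \emph{Analysis and geometry of Markov diffusion operators}, Springer, 2014.

\bibitem[Bor85]{Bor}
Christer Borell, \emph{Geometric bounds on the Ornstein--Uhlenbeck velocity process}, Z. Wahrsch. Verw. Gebiete \textbf{70} (1985), 1--13.

\bibitem[EKLM24]{EKLM}
David Ellis, Guy Kindler, Noam Lifshitz, and Dor Minzer, \emph{Product mixing in compact Lie groups}, arXiv:2401.15456 (2024).

\bibitem[GJXZ26]{GJXZ}
Li Gao, Marius Junge, Zhendong Xu, and Hao Zhang, \emph{Noncommutative $L_p$-Poincar\'e inequalities}, arXiv:2610.25277 (2026).

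\bibitem[GKS20]{GKS}
Ankit Garg, Tarun Kathuria, and Nikhil Srivastava, \emph{Scalar Poincar\'e implies matrix Poincar\'e}, arXiv preprint (2020).

\bibitem[GW09]{GW}
Roe Goodman and Nolan Wallach, \emph{Symmetry, representations, and invariants}, Springer, 2009.

\bibitem[HT20]{HT}
De Huang and Joel Tropp, \emph{From Poincar\'e inequalities to nonlinear matrix concentration}, arXiv:2006.16561 (2020).

\bibitem[JW26]{JW}
Marius Junge and Jia Wang, \emph{Generalized Poincar\'e inequality for quantum Markov semigroups}, arXiv:2601.06005 (2026).

\bibitem[KKO18]{KKO}
Guy Kindler, Naomi Kirshner, and Ryan O'Donnell, \emph{Gaussian noise sensitivity and Fourier tails}, Israel Journal of Mathematics \textbf{225} (2018), 71--109.

\bibitem[KNT21]{KNT}
Deepanshu Kush, Aleksandar Nikolov, and Haohua Tang, \emph{Near neighbor search via efficient average distortion embeddings}, arXiv:2105.04712 (2021).

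\bibitem[KV15]{KV}
Subhash Khot and Nisheeth Vishnoi, \emph{The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$}, Journal of the ACM \textbf{62} (2015).

\bibitem[Mat97]{Mat}
Ji\v{r}\'{\i} Matou\v{s}ek, \emph{On embedding expanders into $\ell_p$ spaces}, Israel Journal of Mathematics \textbf{102} (1997), 189--197.

\bibitem[Mos10]{Mos}
Elchanan Mossel, \emph{Gaussian bounds for noise correlation of functions}, Geometric and Functional Analysis \textbf{19} (2010), 1713--1756.

\bibitem[Nao14]{Nao}
Assaf Naor, \emph{Comparison of metric spectral gaps}, Analysis and Geometry in Metric Spaces \textbf{2} (2014), 1--52.

\bibitem[O'D14]{OD}
Ryan O'Donnell, \emph{Analysis of Boolean functions}, Cambridge University Press, 2014.

\bibitem[Pis78]{Pis}
Gilles Pisier, \emph{Some results on Banach spaces without local unconditional structure}, Compositio Mathematica \textbf{37} (1978), 3--19.

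\bibitem[Ric15]{Ric}
\'Eric Ricard, \emph{H\"older estimates for the noncommutative Mazur maps}, Archiv der Mathematik \textbf{104} (2015), 37--45.

\end{thebibliography}
\end{document}
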